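# The Size of Exact Linear Programs for Markov Random Fields with Submodular Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markovian energy with $L$ ordered labels and pairwise submodular priors can be minimized by a minimum cut with $O(L^2)$ arcs per interaction. This paper studies how far the exponent 2 can be lowered. For cuts built on the level sets it cannot be lowered, even with auxiliary nodes. For general linear programs it drops to 1: every pairwise submodular prior with integer values in $[-U,U]$ has an exact formulation with $L^{1+o(1)}\log(2U)$ variables and constraints. For submodular priors of a fixed order $n$ whose mixed differences are nonzero and within a constant factor of one another, $L^{n/2+o(1)}$ suffice. This exponent is optimal for the whole field: for almost every choice of real priors, $N$ disjoint cliques require $N(L^{n/2}/e-1)$ inequalities. The bounds concern the numbers of variables and constraints, not the number of coefficients or the running time.

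*Key words:* submodular functions, minimum cut, extended formulations, Monge arrays, Behrend sets

## 1 Introduction

Maximum *a posteriori* estimation in a Markov Random Field (MRF) is NP-hard in general. Pairwise submodular priors on ordered labels are an important exception. Darbon [6], and independently Schlesinger and Flach [16], showed that one minimum cut then yields a global minimizer, whatever the data fidelity terms. The graph has a node for each level set of each site, and an arc for each pair of level sets of two neighbours. Its size is the main drawback noted in [6]. A minimum cut is a special linear program, and we ask how small an exact linear program for these energies can be.

Let $\mathcal V$ be a set of sites and $\mathcal L=\{0,\dots,L-1\}$ the set of labels, with $L\ge2$. Let $\mathcal E$ be a set of cliques, each made of $n$ distinct sites. The order $n\ge2$ is fixed, and $n=2$ is the setting of [6]. The energy of an image $u\in\mathcal L^{\mathcal V}$ is

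$$E(u)=\sum_{p\in\mathcal V}f_p(u_p)+G(u),\qquad G(u)=\sum_{c\in\mathcal E}g_c(u_c).$$

The *mixed differences* of a prior $g:\mathcal L^n\to\mathbb R$ are the numbers

$$g(z+\mathbf e_i)+g(z+\mathbf e_j)-g(z)-g(z+\mathbf e_i+\mathbf e_j),\qquad i\ne j .$$

The prior is submodular when all of them are nonnegative. For $n=2$ there is one mixed difference $r(x,y)$ for each unit cell $[x,x+1]\times[y,y+1]$, and these are the capacities used in [6]. A function is *modular* if it is a sum of functions of one coordinate each.

Let $\Delta$ be the simplex of probability vectors on $\mathcal L$. An *exact formulation* of $G$ consists of a polyhedron $\mathcal P$, an affine map $\mu:\mathcal P\to\Delta^{\mathcal V}$ and an affine cost $\gamma$, such that for all fidelity terms

$$\min_{w\in\mathcal P}\Big(\gamma(w)+\sum_p\langle f_p,\mu_p(w)\rangle\Big)=\min_uE(u).\tag{1}$$

Its *size* is the number of inequalities that describe $\mathcal P$. The construction of [6] gives size $O(|\mathcal V|L+|\mathcal E|L^2)$. The dimension of $\Delta^{\mathcal V}$ gives the lower bound $|\mathcal V|(L-1)$.

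The contributions are the following. Write $\Phi(L)$ for a factor $\exp(O((\log L)^{2/3}))$, which is $L^{o(1)}$.

1. For pairwise submodular priors, size $\sigma L\,\Phi(L)$ per clique suffices. Here $\sigma$ is the number of intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, that contain a mixed difference of the prior (Theorem 6). No convexity or translation invariance is assumed.
2. For order $n$, size $L^{n/2}\Phi(L)$ per clique suffices if the mixed differences of each prior are positive and within a constant factor of one another (Theorem 7).
3. If the values of all the priors are algebraically independent and $N$ cliques are disjoint, every exact formulation has size at least $N(L^{n/2}/e-1)$ (Theorem 8).
4. Cuts on the level sets cannot achieve the first bound. On a grid, some pairwise priors with $\sigma=1$ require $\Omega(|\mathcal E|L^2)$ arcs (Proposition 9).

A general prior has $L^n$ free values, and they have to be stored somewhere. A graph stores one number per arc. Our program stores numbers at the intersections of its rows and columns, which explains the square root. Its matrix therefore has many nonzero entries, and we do not claim a faster algorithm.

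Section 2 reviews related works. Section 3 develops a prior over nested cubes, and Section 4 turns this development into a small linear program. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Works

### 2.1 Graph constructions

Ishikawa [8] treats convex functions of the difference of labels, and [6,16] treat all pairwise submodular priors. Ajanthan et al. [1] compute a maximum flow in these graphs while storing $O(L)$ flow values per interaction. The graph itself, and hence the linear program, keeps its quadratic size. Krauthgamer and Rika [9] bound the size of networks with prescribed cut values by counting degrees of freedom. Proposition 9 adapts that idea and is included for comparison.

### 2.2 Linear programming formulations

For a function $g$ of several labels, let $W_g(\mu)$ be the least expectation of $g$ over the distributions whose marginals are $\mu$. Such distributions are called *couplings* of $\mu$. By conjugate duality, condition (1) is equivalent to

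$$\min\{\gamma(w):w\in\mathcal P,\ \mu(w)=\mu\}=W_G(\mu)\quad\text{for all }\mu\in\Delta^{\mathcal V}.\tag{2}$$

The standard relaxation [19] expresses each $W_{g_c}$ with $L^n$ variables. It is exact for submodular priors because of the following classical fact; see for instance [3].

**Proposition 1.** *If $g$ and $g'$ are submodular, then $W_{g+g'}=W_g+W_{g'}$. If all priors are submodular, then $W_G(\mu)=\sum_cW_{g_c}(\mu_c)$.*

The proof is recalled in Appendix A, which also recovers a minimizer from optimal marginals. It thus suffices to express each $W_{g_c}$ by a small program.

Zach and Häne [20] obtain size $O(KL)$ for functions of the difference of labels with $K$ linear pieces. For general pairwise submodular priors we know of no earlier formulation of size $O(L^{2-\epsilon})$, even when all mixed differences are 0 or 1.

### 2.3 Extension complexity

Kwan, Sauermann and Zhao [10], building on Shitov [17], obtain formulations of square-root size for random polytopes of fixed dimension. They colour patches of the polytope, let distant patches of one colour share inequalities, and absorb the errors in the large slacks between these patches. We borrow this principle. Here the dimension grows with $L$, and the sharing has to be repeated on many scales.

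To do so we use the induced matchings that Ruzsa and Szemerédi [15] build from Behrend's sets [4]. Induced matchings were used to avoid interference on shared channels in [2,5], and they play a similar role below.

Fiorini, Rothvoß and Tiwary [7] and Padrol [13] bound the size of a formulation from below by about the square root of the number of algebraically independent parameters. For $N$ disjoint cliques this gives order $\sqrt N\,L^{n/2}$. Bounds for separate cliques cannot simply be added, since extension complexity is not additive under products [12]. We obtain the factor $N$ by differentiating the program and then applying the dimension count of Shoup and Smolensky [18]; see also Raz [14].

## 3 Development through Nested Cubes

This section writes a prior as a sum of terms, one for each scale, that are modular on the cubes of that scale. We consider two kinds of priors:

- **(P)** $n=2$, and all mixed differences lie in $\{0\}\cup[1,2]$;
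- **(S)** all mixed differences lie in $[1,\Lambda]$.

Implicit constants may depend on $n$ and $\Lambda$. Define

$$\delta(z,z')=g(z)+g(z')-g(z\wedge z')-g(z\vee z').$$

Adding a modular function to $g$ does not change $\delta$. By telescoping, $\delta(z,z')$ is a sum of $\|(z-z')^+\|_1\,\|(z'-z)^+\|_1$ mixed differences. For $n=2$ and incomparable $z,z'$, it is the sum of $r$ over the unit cells of the rectangle spanned by $z$ and $z'$.

We may assume that $L$ is large, since the standard relaxation handles bounded $L$. Put

$$h=\lceil(\log L)^{1/3}\rceil,\qquad q=\lceil L^{1/(2h)}\rceil,\qquad Q=q^2,\qquad T=2n3^h .$$

Then $L\le Q^h\le4^hL$ and $\log Q=\Theta(h^2)$.

We may also assume that $L=Q^h$. Indeed, let $\bar z_i=\min(z_i,L-1)$, and extend $g$ by $g(\bar z)$ in case (P) and by $g(\bar z)+\sum_{i<j}(\bar z_i\bar z_j-z_iz_j)$ in case (S). The extension is of the same kind. The original $W_g$ is recovered by giving the new labels zero mass.

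Let $w_k=Q^{h-k}$. The *cubes of level $k$* form the regular partition of $\mathcal L^n$ into cubes with $w_k$ labels per side. Level 0 consists of the root $R=\mathcal L^n$, and level $h$ consists of the points. A cube of level $k<h$ has $Q^n$ *children*. Each child has a *position* $I\in\{0,\dots,Q-1\}^n$ and a *diagonal* $d(I)=I_1+\dots+I_n$.

A *development with $\chi$ colours* assigns to every cube $C$ a function $g_C$ on $C$ and numbers $\rho(C),\hat\rho(C)$. It also gives every cube other than the root one of $\chi$ colours. The *class* of such a cube is the pair formed by its diagonal and its colour. We require four properties.

- **(A1)** On $C$, the function $g-g_C$ is modular and $0\le g_C\le\rho(C)$. On each child $D$ of $C$, we have $g_D\le g_C$. Points have $\rho=0$.
- **(A2)** We have $\rho(C)\le\hat\rho(C)\le2\rho(C)$, and $\hat\rho(C)$ depends only on the level and the colour of $C$.
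- **(A3)** If children $D_1,\dots,D_t$ of $C$ have distinct classes, then $\sum_i\rho(D_i)\le\rho(C)$.
- **(A4)** If distinct children $D,D'$ of $C$ have the same class, then $\delta(z,z')\ge T\hat\rho(D)$ for all $z\in D$ and $z'\in D'$.

The last property says that using two cubes of one class is expensive compared with the variations inside either of them.

**Proposition 2.** *A prior of kind (P) has a development with $e^{O(h)}$ colours.*

*Proof.* For $C=[x_0,x_1]\times[y_0,y_1]$, let $\rho(C)$ be the sum of $r$ over the unit cells contained in $C$, and put

$$g_C(x,y)=g(x,y)+g(x_0,y_1)-g(x_0,y)-g(x,y_1).\tag{3}$$

This is the sum of $r$ over the unit cells of $[x_0,x]\times[y,y_1]$, so (A1) holds. Different children contain different unit cells, which gives (A3).

Let $\hat\rho(C)=0$ if $\rho(C)=0$. Otherwise let $\hat\rho(C)$ be the least power of two that is at least $\rho(C)$. Nonzero values of $\rho$ lie in $[1,2L^2]$, so $\hat\rho$ takes $O(\log L)$ values.

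Number the children of a cube that share a diagonal and a value of $\hat\rho$ by increasing $I_1$. The colour of a child consists of $\hat\rho$ and of this number modulo $2T+1$. There are $O(T\log L)=e^{O(h)}$ colours, and (A2) holds.

Between two children $D,D'$ of one class, their diagonal carries at least $2T$ other children with $\rho\ge\hat\rho(D)/2$. All of these lie in the rectangle spanned by $z\in D$ and $z'\in D'$. This gives (A4). □

**Proposition 3.** *A prior of kind (S) has a development with $e^{O(h)}$ colours.*

*Proof.* Let $C$ have least corner $o$ and $w$ labels per side. Put

$$\zeta_C(z)=\sum_ig\big(o+(z_i-o_i)\mathbf e_i\big)-(n-1)g(o)-g(z).$$

Moving from $o$ to $z$ one coordinate at a time shows that $\zeta_C(z)$ is a sum of $\sum_{i<j}(z_i-o_i)(z_j-o_j)$ mixed differences. Set

$$\rho(C)=\hat\rho(C)=\Lambda n^2(w-1)^2,\qquad g_C=\rho(C)-\zeta_C .$$

Then $g-g_C$ is modular and $\rho(C)/2\le g_C\le\rho(C)$. A child $D$ has $\rho(D)\le\rho(C)/Q^2$. Hence (A1) and (A2) hold.

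Let $t=1+\lceil n\sqrt{\Lambda T}\rceil$, and colour each child by its position modulo $t$. There are $\chi=t^n=e^{O(h)}$ colours. For large $L$ the number of classes is at most $nQ\chi\le Q^2$, which gives (A3).

Suppose that distinct positions $I,I'$ have the same class. The entries of $I-I'$ are multiples of $t$ and sum to zero. So one entry is at least $t$ and another is at most $-t$. For points $z,z'$ of the two children, we get $\delta(z,z')\ge(t-1)^2(w/Q)^2\ge T\hat\rho(D)$. □

If $R=C_0\supset C_1\supset\dots\supset C_h$ are the cubes containing $z$, then

$$g_R(z)=\sum_{k=0}^{h-1}\big(g_{C_k}-g_{C_{k+1}}\big)(z).\tag{4}$$

The $k$-th term is nonnegative and modular on $C_{k+1}$.

## 4 Compact Formulations for Submodular Priors

Equation (4) suggests sending mass down the tree of cubes, keeping only its marginals in each cube. That program still has about $L^n$ variables.

We take two copies of it and merge the cubes of each copy into about $L^{n/2}$ groups, so that a cube is determined by its two groups. The cost of a cube is stored in a row indexed by one of its groups, on the variables of the other. The groups are chosen to control the interference between cubes.

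### 4.1 Addresses

By Behrend's theorem [4], there are integers $0\le b_0<\dots<b_{nQ-1}<B$, with $B=Q\,e^{O(\sqrt{\log Q})}$, such that $b_d+b_{d''}=2b_{d'}$ only if $d=d'=d''$.

Write the coordinates $I_2,\dots,I_{n-1}$ of a position in base $q$. Let $j^1(I)$ list their low digits and $j^2(I)$ their high digits. Both lists are empty when $n=2$. For $\varepsilon\in\{1,2\}$, put $\bar\varepsilon=3-\varepsilon$ and

$$H^\varepsilon(I,d)=\big(I_1+\varepsilon b_d,\ j^\varepsilon(I)\big).$$

Each of these two maps takes at most $J=(Q+2B)q^{n-2}=Q^{n/2}e^{O(h)}$ values.

Suppose that

$$H^1(I,d)=H^1(I'',d'')\quad\text{and}\quad H^2(I,d')=H^2(I'',d'').\tag{5}$$

Subtracting the first components gives $b_d+b_{d''}=2b_{d'}$. Hence (5) implies that $d=d'=d''$, and that $I$ and $I''$ agree in their first $n-1$ coordinates.

A *letter* is a pair $\ell=(I,\kappa)$ of a position and a colour. Its class is $(d(I),\kappa)$. A cube of level $k$ has a *word* of length $k$, which lists the positions and colours met on the way down from the root. We also allow words with arbitrary colours. For a word $\omega=(I^1,\kappa^1)\cdots(I^k,\kappa^k)$, set $I^0=0$ and define its two *addresses*

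$$A^\varepsilon(\omega)=\Big(\big(H^\varepsilon(I^{i-1},d(I^i)),\,\kappa^i\big)_{1\le i\le k}\,;\ I^k\Big).$$

The address $A^\varepsilon(\omega\ell)$ depends only on $a=A^\varepsilon(\omega)$ and $\ell$. We denote it by $a\cdot\ell$. For each $\varepsilon$ there are at most $(J\chi)^kQ^n$ addresses of level $k$. The addresses of a cube are those of its word.

Fix $\varepsilon$. A word $\omega$ *collides* with a cube $F$ if some cube $F''$ satisfies

$$A^\varepsilon(F'')=A^\varepsilon(\omega)\quad\text{and}\quad A^{\bar\varepsilon}(F'')=A^{\bar\varepsilon}(F).$$

Taking $F''=F$ shows that this includes the case $A^\varepsilon(\omega)=A^\varepsilon(F)$.

**Proposition 4.**

*(a) A cube is determined by its two addresses.*

*(b) Suppose that $\omega$ has length at least $i$, collides with $F$, and shares its first $i-1$ letters with the word of $F$. Then their $i$-th letters have the same class.*

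*Proof.* For (a), take two cubes with the same two addresses and apply (5), with $d=d'$, to every entry. All their diagonals agree, and so do the first $n-1$ coordinates of all positions but the last. Those positions therefore agree. The last position is part of the address.

For (b), the two words have the same $I^{i-1}$. The $i$-th entries of the addresses then satisfy (5), so the diagonals agree. Both colours equal the $i$-th colour of $F''$. □

### 4.2 The linear program

Let $\mathcal M_w$ be the cone of $n$-tuples $x=(x_1,\dots,x_n)$ of nonnegative vectors in $\mathbb R^w$ that have a common sum $|x|$. We identify a cube with $\{0,\dots,w-1\}^n$ by translation. For a modular function $\varphi(z)=\sum_i\varphi_i(z_i)$, put $\langle\varphi,x\rangle=\sum_i\langle\varphi_i,x_i\rangle$. This is the integral of $\varphi$ against any nonnegative measure with marginals $x$. It is therefore well defined and monotone in $\varphi$.

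For a letter $\ell=(I,\kappa)$, let $\iota_\ell:\mathcal M_{w_{k+1}}\to\mathcal M_{w_k}$ translate by $w_{k+1}I$ and pad with zeros.

The program has a variable $x^\varepsilon_{a,\ell}\in\mathcal M_{w_{k+1}}$ for each $\varepsilon$, each $\varepsilon$-address $a$ of level $k<h$, and each letter $\ell$. Given the marginals $\mu\in\Delta^n$, we impose conservation of mass:

$$\sum_\ell\iota_\ell\,x^\varepsilon_{a,\ell}=\begin{cases}\mu&\text{if }a=A^\varepsilon(R),\\[2pt]\displaystyle\sum_{a'\cdot\ell'=a}x^\varepsilon_{a',\ell'}&\text{otherwise.}\end{cases}\tag{6}$$

Write $M^\varepsilon_a=\sum_\ell|x^\varepsilon_{a,\ell}|$.

For a cube $C$ of level $k<h$, put

$$K_k=n3^{h-k},\qquad\Omega(C)=K_k\,\hat\rho(C).$$

By (A2), either address $s$ of $C$ determines $\Omega(C)$, so we also write it $\Omega_s$. For $\ell=(I,\kappa)$, let $D$ be the child of $C$ at position $I$, and define on $D$

$$\theta_{C,\ell}=\begin{cases}g_C-g_D&\text{if }\kappa\text{ is the colour of }D,\\ \Omega(C)&\text{otherwise.}\end{cases}$$

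This function is modular, with values in $[0,\Omega(C)]$. Hence the linear form

$$P^\varepsilon(C)=\sum_\ell\big\langle\theta_{C,\ell},\,x^\varepsilon_{A^\varepsilon(C),\ell}\big\rangle$$

satisfies

$$0\le P^\varepsilon(C)\le\Omega(C)\,M^\varepsilon_{A^\varepsilon(C)}.\tag{7}$$

Finally, for each $\varepsilon$ and each $\bar\varepsilon$-address $s$ of a cube of level less than $h$, there is a variable $\tau^\varepsilon_s\ge0$ subject to

$$\tau^\varepsilon_s\ \ge\ \Omega_sM^{\bar\varepsilon}_s-\sum_{C:\,A^{\bar\varepsilon}(C)=s}\Big(\Omega_sM^\varepsilon_{A^\varepsilon(C)}-P^\varepsilon(C)\Big).\tag{8}$$

The objective to be minimized is

$$\langle g-g_R,\mu\rangle+\tfrac12\sum_{\varepsilon,s}\tau^\varepsilon_s.\tag{9}$$

Level $k$ contributes $O\big((J\chi)^kQ^{2n}\chi\,w_k\big)$ scalar variables and constraints. Since $J\ge Q$ and $\chi=e^{O(h)}$, the total is

$$O\big(hQ^{2n}\chi\,(J\chi)^h\big)=L^{n/2}e^{O(h^2)}=L^{n/2}\Phi(L).\tag{10}$$

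### 4.3 Exactness

**Proposition 5.** *For every development of $g$ and every $\mu\in\Delta^n$, the minimum of (9) is $W_g(\mu)$.*

*Proof.* We have $W_g(\mu)=\langle g-g_R,\mu\rangle+W_{g_R}(\mu)$. So we must show that the minimum of $\frac12\sum\tau^\varepsilon_s$ is $W_{g_R}(\mu)$.

*Step 1: the upper bound.* Let $\mu$ be the marginals of a single point $z$, contained in the cubes $C_0\supset\dots\supset C_h$. In both copies, send one unit of mass, located at $z$, along the word of $C_h$. This satisfies (6).

Consider the row (8) with $s=A^{\bar\varepsilon}(C_k)$. By Proposition 4(a), only $C=C_k$ contributes to the sum. The right side is therefore $(g_{C_k}-g_{C_{k+1}})(z)\ge0$. In every other row $M_s^{\bar\varepsilon}=0$, and the right side is nonpositive by (7). By (4), the value $g_R(z)$ is attained.

For general $\mu$, average these solutions over an optimal coupling. This attains $W_{g_R}(\mu)$.

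*Step 2: selected cubes.* By linear programming duality, there is a modular function $\varphi_R\le g_R$ with $\langle\varphi_R,\mu\rangle=W_{g_R}(\mu)$. Starting from the root, we *select* some cubes and give each selected cube $C$ a modular function $\varphi_C\le g_C$.

Let $C$ be selected and of level less than $h$. Put $S_C=g_C-\varphi_C\ge0$. For each class that occurs among the children of $C$, minimize $S_C$ over the union of the children of that class, and select one child that contains a minimizer.

On a selected child $D$, the function $\varphi_C-(g_C-g_D)$ is modular and at most $g_D$. Write it as $\sum_i\varphi_i(z_i)$. Raise the numbers $\varphi_i(y)$ one after another, each as far as the bound $g_D$ allows, and call the result $\varphi_D$. Then

$$(g_C-g_D)+\varphi_D\ge\varphi_C\quad\text{on }D.\tag{11}$$

Every slice $\{z_i=y\}$ of $D$ now contains a point where $\varphi_D=g_D$. Changing the $i$-th coordinate of that point to $y'$ shows that $\varphi_i(y')-\varphi_i(y)\le\rho(D)$. Since $\varphi_D\ge0$ at such a point,

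$$\varphi_D\ge-n\rho(D).\tag{12}$$

In particular $\varphi_D=0$ when $D$ is a point.

Selected children of one cube have distinct classes. Applying Proposition 4(b) level by level therefore gives the following property, for either value of $\varepsilon$.

> **(★)** Let $C$ be a selected cube of level $k$. Suppose that $\omega$ begins with the word of $C$ and collides with a selected cube $F$. Then $F\subseteq C$. If $\omega$ has more than $k$ letters, then $F$ lies in the selected child of $C$ whose class is that of the $(k+1)$-th letter of $\omega$.

In particular, distinct selected cubes have distinct $\varepsilon$-addresses. We call these addresses *selected*.

*Step 3: summing the rows.* Take any feasible solution. For an $\varepsilon$-address $a$ of level less than $h$, let $\Gamma^\varepsilon(a)$ be the sum of $\Omega(F)$ over the selected cubes $F$ for which some cube $F''\ne F$ satisfies

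$$A^\varepsilon(F'')=a,\qquad A^{\bar\varepsilon}(F'')=A^{\bar\varepsilon}(F).$$

By Proposition 4(a), there is at most one such $F''$ for given $a$ and $F$.

If $a=A^\varepsilon(C)$ with $C$ selected, then $\Gamma^\varepsilon(a)=0$. Indeed, (★) would give $F=C$, and Proposition 4(a) would then give $F''=F$.

Add the rows (8) for $s=A^{\bar\varepsilon}(F)$, where $F$ runs over the selected cubes of level less than $h$. These rows are distinct. Dropping the nonnegative terms $P^\varepsilon(F'')$ with $F''\ne F$, we get

$$\sum_s\tau_s^\varepsilon\ \ge\ \sum_F\Omega(F)\Big(M^{\bar\varepsilon}_{A^{\bar\varepsilon}(F)}-M^\varepsilon_{A^\varepsilon(F)}\Big)+Z^\varepsilon,$$

where

$$Z^\varepsilon=\sum_FP^\varepsilon(F)-\sum_a\Gamma^\varepsilon(a)M_a^\varepsilon .$$

The first sum on the right changes sign when $\varepsilon$ and $\bar\varepsilon$ are exchanged. Hence $\sum_{\varepsilon,s}\tau^\varepsilon_s\ge Z^1+Z^2$, and it remains to prove that $Z^\varepsilon\ge\langle\varphi_R,\mu\rangle$.

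Fix $\varepsilon$ and drop it from the notation. We have $Z=\sum_{a,\ell}\langle\eta_{a,\ell},x_{a,\ell}\rangle$. Here $\eta_{a,\ell}=\theta_{C,\ell}$ if $a$ is the address of a selected cube $C$, and $\eta_{a,\ell}$ is the constant $-\Gamma(a)$ otherwise.

*Step 4: bounding the interference.* Define a number $\beta(a)$ and a modular function $\psi_a$ for every address, starting from level $h$.

- If $a$ is the address of a selected cube $F$, put $\beta(a)=n\rho(F)$ and $\psi_a=\varphi_F$.
- Otherwise, put $\beta(a)=0$ at level $h$, and $\beta(a)=\Gamma(a)+\max_\ell\beta(a\cdot\ell)$ at the other levels. Let $\psi_a$ be the constant $-\beta(a)$.

By (12), $\psi_a\ge-\beta(a)$ at every positive level, and $\psi_a=0$ at level $h$.

Let $C$ be a selected cube of level $k<h$ with address $a$, and let $\ell$ be any letter. Let $C^*$ be the selected child of $C$ in the class of $\ell$. If there is none, read $\rho(C^*)$ as 0. We claim that

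$$\beta(a\cdot\ell)\le(K_k-1)\,\rho(C^*).\tag{13}$$

Follow the maximizing letters from $a_{k+1}=a\cdot\ell$ until reaching an address $a_t$ that is selected or has level $h$. Then

$$\beta(a\cdot\ell)=\sum_{i=k+1}^{t-1}\Gamma(a_i)+\beta(a_t).$$

Each $a_i$ is the address of a word that begins with the word of $C$ followed by $\ell$. Every selected cube that contributes to the right side collides with one of these words, so by (★) it lies in $C^*$. By repeated use of (A3), the values of $\rho$ on the selected cubes of one level inside $C^*$ sum to at most $\rho(C^*)$. Also, $\Omega(F)\le2K_i\rho(F)$ at level $i$. Therefore

$$\beta(a\cdot\ell)\le\Big(\sum_{i=k+1}^{h-1}2K_i+n\Big)\rho(C^*)=(K_k-2n)\,\rho(C^*),$$

which proves (13).

*Step 5: telescoping.* We show that for every address $a$ of level less than $h$ and every letter $\ell=(I,\kappa)$,

$$\eta_{a,\ell}+\psi_{a\cdot\ell}\ge\psi_a\quad\text{on the subcube at position }I.\tag{14}$$

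If $a$ is not selected, this follows from the definition of $\beta$. Otherwise let $a$ be the address of a selected cube $C$ of level $k$, and let $D$ be its child at position $I$. There are three cases.

*(i) $\kappa$ is not the colour of $D$.* By (13) and $\rho(C^*)\le\rho(C)$, the left side of (14) is at least $K_k\rho(C)-(K_k-1)\rho(C)=\rho(C)$. This is at least $\varphi_C$.

*(ii) $\kappa$ is the colour of $D$, and $D$ is selected.* Then (14) is (11).

*(iii) $\kappa$ is the colour of $D$, and $D$ is not selected.* Then $C^*$ exists and differs from $D$. Let $z^*\in C^*$ be the minimizer of Step 2, and let $z\in D$. The function $S_C$ is nonnegative and differs from $g$ by a modular function. So (A4) gives

$$2S_C(z)\ge S_C(z)+S_C(z^*)\ge\delta(z,z^*)\ge T\hat\rho(D)\ge2K_k\hat\rho(D).$$

Now $g_D(z)\le\hat\rho(D)$, and $\rho(C^*)\le\hat\rho(C^*)=\hat\rho(D)$. With (13), this gives $S_C(z)\ge g_D(z)+\beta(a\cdot\ell)$. Equivalently, $\theta_{C,\ell}(z)-\beta(a\cdot\ell)\ge\varphi_C(z)$, which implies (14).

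Pair (14) with $x_{a,\ell}$ and sum:

$$Z\ge\sum_{a,\ell}\langle\psi_a,\iota_\ell\,x_{a,\ell}\rangle-\sum_{a,\ell}\langle\psi_{a\cdot\ell},x_{a,\ell}\rangle .$$

By (6), the terms of levels $1,\dots,h-1$ cancel. Those of level $h$ vanish. What remains is $\langle\varphi_R,\mu\rangle$. □

### 4.4 The size of the formulations

For a pairwise prior, let $\sigma(g)$ be the number of integers $k$ such that $[2^k,2^{k+1})$ contains a mixed difference of $g$. If $g$ has integer values in $[-U,U]$, with $U\ge1$, then $\sigma(g)\le3+\log_2U$.

**Theorem 6.** *If all priors are pairwise and submodular, then $G$ has an exact formulation whose numbers of variables and of constraints are at most*

$$O(|\mathcal V|L)+L\,\Phi(L)\sum_{c\in\mathcal E}\sigma(g_c).$$

*Proof.* Up to a modular function, a prior equals $-\sum_{i<x,\,j<y}r(i,j)$. Group the nonzero terms by the interval $[2^k,2^{k+1})$ that contains them. This writes $g$ as a modular function plus $\sigma(g)$ positive multiples of priors of kind (P). Apply Propositions 2 and 5 and the count (10) to each of them. By Proposition 1, adding these programs over all cliques, with shared marginals, gives (2). □

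**Theorem 7.** *Fix $n$ and $\Lambda$. Suppose that the mixed differences of each prior are positive and within a factor $\Lambda$ of one another. Then $G$ has an exact formulation whose numbers of variables and of constraints are at most*

$$O(|\mathcal V|L)+|\mathcal E|\,L^{n/2}\,\Phi(L).$$

*Proof.* Each prior is a positive multiple of a prior of kind (S). Apply Propositions 3, 5 and 1, and the count (10). □

## 5 Lower Bounds

### 5.1 Linear programs

The next bound applies to every exact formulation of the whole field, including those that share variables between cliques.

**Theorem 8.** *Suppose that the numbers $g_c(z)$, for $c\in\mathcal E$ and $z\in\mathcal L^n$, are algebraically independent over $\mathbb Q$. If $\mathcal E$ contains $N\ge1$ pairwise disjoint cliques, then every exact formulation of $G$ has size*

$$m\ge N\big(L^{n/2}/e-1\big).$$

*Proof.* Let $v\in\mathbb R^m$ be the vector of slacks of the inequalities. It is an affine function on the affine space defined by the equations of $\mathcal P$. If a direction of this space leaves $v$ unchanged, then $\mathcal P$ contains whole lines in that direction. On $\mathcal P$ the map $\mu$ is bounded and $\gamma$ is bounded below, so both are constant along these lines. Thus $\mu$ and $\gamma$ are affine functions of $v$.

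Apply (2) to the marginals of an image $u$. We obtain

$$G(u)=\alpha_0+\min\{\alpha^{\top}v:\ Xv=p+t(u),\ v\ge0\},$$

where $t(u)$ is a 0/1 vector and $\alpha_0,\alpha,X,p$ do not depend on $u$. All these systems are feasible. We may therefore delete dependent rows and assume that $X$ has at most $m$ rows.

For each $u$, choose optimal primal and dual solutions $v(u)$ and $y(u)$. By complementary slackness, $\alpha_j=(X^\top y(u))_j$ whenever $v_j(u)\ne0$.

A *derivation* is a $\mathbb Q$-linear map $\partial:\mathbb R\to\mathbb R$ that obeys the product rule. It vanishes on $\mathbb Q$, and we apply it to vectors and matrices entry by entry. Since $\partial v_j=0$ whenever $v_j=0$,

$$\alpha^\top\partial v=y^\top X\,\partial v=y^\top\big(\partial p-(\partial X)v\big).$$

Consequently,

$$\partial G(u)=\partial\alpha_0+(\partial\alpha)^\top v(u)+y(u)^\top\partial p-y(u)^\top(\partial X)\,v(u).\tag{15}$$

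A derivation can be prescribed arbitrarily on algebraically independent numbers [11, Ch. VIII, §5]. Take one that equals 1 on $g_c(z)$ and 0 on all other values of the priors. Then $\partial G(u)$ is the indicator of $u_c=z$. By (15), each such indicator is a polynomial of degree at most two in the same family of at most $2m$ functions $v_j(u),y_i(u)$.

Multiply one indicator from each of the $N$ disjoint cliques. The $L^{nN}$ products have disjoint nonempty supports, so they are linearly independent. Each is a polynomial of degree at most $2N$ in that family. Counting monomials gives

$$L^{nN}\le\binom{2m+2N}{2N}\le\Big(\frac{e(m+N)}{N}\Big)^{2N},$$

which is the claim. □

The families of priors whose mixed differences lie in $(1,2)$ form an open set. It is nonempty, as the prior $-\frac32\sum_{i<j}z_iz_j$ shows. Almost every family in it has algebraically independent values.

Suppose that every site lies in at least one clique and in a bounded number of cliques, as on an image grid. Then we may take $N=\Omega(|\mathcal E|)$. By Theorems 7 and 8, for almost every family in this set, the least size of an exact formulation is

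$$|\mathcal E|\,L^{n/2+o(1)}.$$

### 5.2 Minimum cuts

Let $n=2$. Consider a network with a source, a sink, a node for each level set $[u_p>i]$ with $0\le i\le L-2$, and any number of auxiliary nodes. Capacities are positive and may be infinite. A cut *encodes* $u$ if the level-set nodes on its source side are exactly those with $u_p>i$.

The network *represents* $G$ if the least capacity $Y(u)$ of a cut encoding $u$ differs from $G(u)$ by a modular function. The graphs of [6,8,16] are of this form. Recall that a matching is *induced* if no clique joins two of its edges. A grid has an induced matching with $\Omega(|\mathcal E|)$ edges.

**Proposition 9.** *Suppose that $\mathcal E$ has an induced matching with $N$ edges and that all cliques carry the same prior $g$.*

*(a) For some $g$ with mixed differences in $[1,2)$, every network representing $G$ has at least $N(L-1)^2$ arcs.*

*(b) For some integer-valued $g$ with $|g|\le L^2$ and mixed differences in $\{0,1\}$, every network representing $G$ has $\Omega(NL^2/\log L)$ arcs.*

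*Proof.* We first reduce to one clique. Let $S(u)$ be the largest optimal source side among the cuts encoding $u$. Submodularity of the cut function shows that it exists, and that $u\le u'$ implies $S(u)\subseteq S(u')$.

For an edge $c$ of the matching, let $u^c$ equal $L-1$ on $c$ and 0 elsewhere. Put $S_c=S(u^c)$ and $S_0=S(0)$. Since the matching is induced, $c\ne c'$ gives

$$Y(u^c)+Y(u^{c'})=Y(0)+Y(u^c\vee u^{c'}).$$

The left side is the sum of the capacities of the cuts $S_c\cap S_{c'}$ and $S_c\cup S_{c'}$, plus the capacity of the arcs between $S_c\setminus S_{c'}$ and $S_{c'}\setminus S_c$. Hence there are no such arcs, and $S_c\cap S_{c'}$ is optimal for the zero image. This intersection contains $S_0$, so it equals $S_0$.

It follows that no arc touches two of the sets $S_c\setminus S_0$. Contract $S_0$ into the source and the complement of $S_c$ into the sink. By monotonicity of $S$, the arcs that touch $S_c\setminus S_0$ then represent $g$ on the single clique $c$. It thus suffices to treat one clique.

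For (a), take $r(x,y)=2^{(Lx+y)/L^2}$. These $(L-1)^2$ numbers are linearly independent over $\mathbb Q$, because $t^{L^2}-2$ is irreducible. Each is an integer combination of the finite capacities. So there are at least $(L-1)^2$ arcs.

For (b), let $g(x,y)=-\sum_{i<x,\,j<y}r(i,j)$ for a 0/1 matrix $r$, and suppose that a network with $m$ arcs represents $g$. Let $g_R$ be given by (3) on $\mathcal L^2$. It has integer values in $[0,L^2]$ and minimum 0.

Add $O(L)$ arcs so that every finite cut encodes an image and $Y=g_R+\text{constant}$. The residual network of a maximum flow then has $Y=g_R$ and at most $m'=2m+O(L)$ arcs. Capping the capacities at $L^2+1$ leaves $Y$ unchanged. Rounding them down to multiples of $1/(2m')$ lowers $Y$ by at most $1/2$.

The resulting network still determines $r$, and it is described by $O(m'\log(m'L))$ bits. There are $2^{(L-1)^2}$ matrices $r$, so one of them requires $m=\Omega(L^2/\log L)$. □

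Both priors have $\sigma(g)=1$. On a grid they require $|\mathcal E|L^{2-o(1)}$ arcs, while Theorem 6 gives them linear programs of size $|\mathcal E|L^{1+o(1)}$.

## 6 Conclusion

The quadratic size of the graph in [6] is optimal in the worst case among cuts on the level sets. Among linear programs, the exponent is 1 for pairwise submodular priors with $\sigma=L^{o(1)}$. For almost all priors of order $n$ with positive and comparable mixed differences it is $n/2$, and sharing variables between the cliques of a field of bounded degree does not lower it.

Three questions remain open. We do not know whether the factor $\sigma$ in Theorem 6 can be removed, whether Theorem 7 extends to priors of order $n\ge3$ with vanishing mixed differences, or whether $\Phi(L)$ can be replaced by a power of $\log L$.

## A Proof of Proposition 1

Let $g$ be submodular. Among the optimal couplings of $\mu$, take one that maximizes the expectation of $\|z\|_1^2$. Suppose that its support contains incomparable points $z,z'$. Move equal masses from them to $z\wedge z'$ and $z\vee z'$. This preserves the marginals, does not increase the cost, and strictly increases that expectation, a contradiction.

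The support is therefore a chain. The only coupling supported on a chain is the law of $(F_1^{-1}(t),F_2^{-1}(t),\dots)$, where the $F_i^{-1}$ are the quantile functions of the marginals and $t$ is uniform on $(0,1)$. This coupling does not depend on $g$, and its restriction to a subset of the coordinates has the same form. Both assertions follow.

If $\mu$ is optimal in (1), the images $u_p=F_p^{-1}(t)$ have expected energy $\min E$. Hence every image in the support of this coupling is a global minimizer. □
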